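# On whether equilibria are the most unstable orbits of large, random neuronal networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an orbit of a large threshold-linear network with Gaussian couplings can be more unstable than an equilibrium with the same fraction $f$ of active neurons. Instability is measured by the sum of the positive Lyapunov exponents, to leading order in the network size, and the input is arbitrary. The answer depends on $R=\sigma\sqrt f$, where $\sigma$ is the standard deviation of the weights. For $R\le\sqrt2$ we prove that no orbit can: the Jacobian eigenvalues bound this sum on all orbits at once. For $R\ge3.41$ and $f<1$, suitably driven periodic orbits exceed the bound. For $R\to\infty$ with $\sigma f\to0$, the maximum per neuron is asymptotically $c_*(\sigma f)^2$, with $c_*\simeq0.0405$, and it is reached by brief sequential bursts. The range $\sqrt2<R<3.41$ is left open.

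---

The instability of an equilibrium can be read off a single matrix, its Jacobian. That of any other orbit depends on a time-ordered product of Jacobians, which the eigenvalues of the factors do not control in general. A linear system can be unstable even though its instantaneous eigenvalues stay in the left half-plane [1]. Finding the most unstable orbit of a system is therefore delicate. Eden conjectured that the Lyapunov dimension on an attractor is maximized by an equilibrium or a periodic orbit [2].

For large, random neuronal networks [3], the equilibria have been counted [4–6]. The Lyapunov exponents (LEs) of the chaotic state have been computed numerically [7] and, recently, by mean-field methods [8,9]. These theories describe the typical orbit. They assume an exchange of limits, and they treat the dependence of the orbit on the couplings by a cavity argument.

Yang, La Camera and Mongillo [10] compared equilibria and dynamics in a threshold-linear network. They found numerically that replacing the LEs with the real parts of the Jacobian eigenvalues gives close upper bounds on the attractor dimension, and they offered a heuristic explanation. In their model, the Jacobian depends only on which neurons are active. An equilibrium keeps its active set fixed, while other orbits can change it.

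In this letter, we ask which use of a given number of active neurons produces the most instability. Our upper bounds hold for every orbit, and they allow the limit $t\to\infty$ to be taken before $N\to\infty$. All proofs are in the Supplemental Material.

The model is that of [10], with an arbitrary input:
$$\dot x_i=-x_i+h_i(t)+\frac1{\sqrt N}\sum_{j=1}^Nw_{ij}\phi(x_j),\qquad \phi(x)=\max(x,0).\tag{1}$$
The $w_{ij}$ are independent Gaussians with mean $-1$ and variance $\sigma^2$. The network of [10] has $h_i=\sqrt N$. We call neuron $i$ active if $x_i>0$, and we set $\phi'(0)=0$. We write $f$ for the instantaneous fraction of active neurons, and $R=\sigma\sqrt f$.

Let $J$ be the Jacobian of Eq. (1), with eigenvalues $\lambda_k$. Let $\dot Y=JY$ along an orbit, with $Y(0)=I$. The finite-time LEs are $\Lambda_k=t^{-1}\log s_k(Y(t))$, where the $s_k$ are singular values. We compare
$$\mathcal S_\theta=\frac1N\sum_k(\Lambda_k-\theta)_+\qquad\text{and}\qquad \mathcal J_\theta=\frac1N\sum_k(\operatorname{Re}\lambda_k-\theta)_+ .$$
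We call $\mathcal S_0$ the *expansion rate*. For smooth flows, its long-time limit bounds the entropy rate per neuron [11]. The fractional Kaplan–Yorke dimension is $D_{\rm KY}=\inf_{\theta<0}\mathcal S_\theta/|\theta|$. At an equilibrium, $\mathcal S_\theta\to\mathcal J_\theta$ as $t\to\infty$.

We first need the Jacobian spectrum. At a point chosen independently of the weights, its non-trivial part fills a disc of radius $R$ centered at $-1$. In [10] this is assumed to hold at the equilibria as well. It holds everywhere: for each $\theta>-1$,
$$\sup_{x\in\mathbb R^N}\big|\mathcal J_\theta-fH_\theta(R)\big|\to0,\qquad H_\theta(R)=\frac2\pi\int_{-1}^1(Rv-1-\theta)_+\sqrt{1-v^2}\,dv,\tag{2}$$
in probability as $N\to\infty$. Writing $H=H_0$, every equilibrium thus has expansion rate $fH(R)+o(1)$.

Below, an overline denotes the average over $[0,t]$. The phrase *for all orbits* has the following meaning. Given $\varepsilon>0$ and the fixed parameters, there is a $t_0$ independent of $N$. With probability tending to one as $N\to\infty$, the inequality holds simultaneously for all $t\ge t_0$, all inputs and all initial conditions. Inputs and initial conditions may depend on the weights.

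**Theorem 1.** *Fix $\theta>-1$. For all orbits with $\overline R\le\sqrt2\,(1+\theta)$,*
$$\mathcal S_\theta\le\overline{\mathcal J_\theta}+\varepsilon .\tag{3}$$

In particular, the Jacobian bounds the expansion rate when $\overline R\le\sqrt2$. The bound on $D_{\rm KY}$ observed in [10] also follows in a smaller range. If $R\le R_0$ at all times, with $1<R_0\le1.21$, then $D_{\rm KY}$ is at most that of an equilibrium with radius $R_0$, up to $\varepsilon$.

The threshold $\sqrt2$ comes from the function
$$\psi(\kappa)=\tfrac12\left(\log\kappa-1+\kappa^{-1}\right)\ \ (\kappa>1),\qquad \psi(\kappa)=0\ \ (0\le\kappa\le1),$$
which also gives the determinant in the count of the equilibria [10]. It is convex up to $\kappa=2$ and concave beyond. Let $\tilde\psi\ge\psi$ be the convex function that equals $\psi$ on $[0,2]$ and continues along the tangent, of slope $1/8$. Define
$$\tilde H(R)=\int\tilde\psi\Big(\frac{R^2}{1+\omega^2}\Big)\frac{d\omega}{2\pi},\qquad g_R(\tau)=\int\tilde\psi'\Big(\frac{R^2}{1+\omega^2}\Big)\cos(\omega\tau)\,\frac{d\omega}{2\pi}.$$
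Then
$$0\le\tilde H(R)-H(R)\le\frac4{105\pi}\Big(\frac{R^2}2-1\Big)_+^{7/2}.\tag{4}$$
We measure the turnover of the active set at lag $\tau$ by
$$\Delta(\tau)=\frac1{Nt}\sum_i\big|\{u:\ u,\,u+\tau\in[0,t],\ \ x_i(u)>0\ge x_i(u+\tau)\}\big| .$$

**Theorem 2.** *Fix $f_0\in(0,1]$ and let $R_0=\sigma\sqrt{f_0}$. For all orbits,*
$$\mathcal S_0\le\overline f\,\tilde H(R_0)-\int g_{R_0}(\tau)^2\Delta(\tau)\,d\tau+\frac{\sigma^2}{16}\,\overline{(f-f_0)_+}+\varepsilon .\tag{5}$$

For $R_0>1$, the kernel $g_{R_0}$ is analytic and positive at $0$, so it is non-zero almost everywhere. Suppose that $1<R_0\le\sqrt2$, that $f$ stays close to $f_0$, and that the turnover does not vanish with $N$. Then the expansion rate is strictly below that of an equilibrium, and the LEs cannot coincide with the real parts of the eigenvalues as $N\to\infty$.

Mean-field theory predicts a constant $f$ and a finite turnover on the attractor of [10]. Its equations give $R\approx1.3$ at $\sigma=2.5$, the main example there. At $\sigma=4$ they give $R\approx1.6$, where the excess in Eq. (4) is below $0.5\%$ of $H$. We quote these values only for orientation.

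We now turn to the extremal problem. Let $\mathcal S_{\max}$ be the supremum of $\limsup_{t\to\infty}\mathcal S_0$ over all inputs and all orbits with $f\le f_0$ at all times.

**Theorem 3.** *Fix $\sigma>0$ and $f_0\in(0,1)$, and let $R_0=\sigma\sqrt{f_0}$. For each $\varepsilon>0$, the following hold with probability tending to one.*

*(a) If $R_0\le\sqrt2$, then $|\mathcal S_{\max}-f_0H(R_0)|\le\varepsilon$. Equilibria are maximizers.*

*(b) If $R_0\ge3.41$, then $\mathcal S_{\max}$ exceeds $f_0H(R_0)$ by a positive constant independent of $N$.*

*(c) For all parameters, $\mathcal S_{\max}\le(c_*+\varepsilon)(\sigma f_0)^2$, where*
$$c_*=\max_{\kappa>0}\frac{\psi(\kappa)}{2\kappa}=\frac{\kappa_*-1}{4\kappa_*^2}\simeq0.0405,\qquad \log\kappa_*=2-\frac2{\kappa_*},\quad\kappa_*\simeq4.92 .$$
*If $1/R_0$ and $\sigma f_0$ are smaller than a constant depending only on $\varepsilon$, then also $\mathcal S_{\max}\ge(c_*-\varepsilon)(\sigma f_0)^2$.*

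In (b), a pool of more than $f_0N$ neurons shares the activity by switching rapidly. In (c), groups of $f_0N$ neurons are active one after another, each for a time $2\kappa_*/R_0^2$. An equilibrium has expansion rate at most $2(\sigma f_0)^2/(3\pi R_0)$. The bursts therefore exceed it by the unbounded factor $0.19\,R_0$, although the two have the same limiting Jacobian spectrum at almost every instant.

The method also applies to graded activation functions, where no restriction on $R$ is needed if one gives up the factor $f$.

**Theorem 4.** *Let $\phi$ be differentiable with $0\le\phi'\le1$, and define $R^2=\sigma^2N^{-1}\sum_i\phi'(x_i)^2$. Fix $\theta>-1$. For all orbits, $\mathcal S_\theta\le H_\theta(\overline R)+\varepsilon$. If the weights have mean zero instead of $-1$, this holds for every fixed real $\theta$.*

In the tanh network of [3], $R\le\sigma$, and the equilibrium at the origin attains the bound. The origin therefore maximizes both the expansion rate and $D_{\rm KY}$, up to $o(1)$. This is Eden's conjecture to leading order in $N$, at every coupling strength.

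The upper bounds all come from one estimate. Suppose, for simplicity, that $f$ is constant. Over a long time window, the logarithm of the largest volume expansion is at most
$$\sum_i\operatorname{Tr}\psi\big(1_{E_i}\,R^2(1-\partial_t^2)^{-1}\,1_{E_i}\big)+N,$$
where $E_i$ is the set of times at which neuron $i$ is active. To obtain it, we average the law of the tangent paths over the weights, as in [12], after adding a noise that makes their total input white. Gaussian concentration at speed $N^2$ [13] then covers all activity patterns at once.

Where $\psi$ is convex, Berezin's trace inequality [14] shows that one long active episode is optimal. Where $\psi$ grows only logarithmically, many short episodes do better. Wang and Dai [9] observed numerically, in a tanh network at moderate coupling, that speeding up the gains reduces instability. Theorems 2 and 3 show that, for threshold-linear units, the sign of the effect of switching depends on $R$.

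In summary, equilibria are the most unstable orbits at a given activity when $R\le\sqrt2$, and they are not when $R\ge3.41$ and $f<1$. We have not located the crossover. The orbits in Theorem 3(b,c) need time-dependent inputs tuned to the weights, so we do not claim that the attractor of [10] violates the Jacobian bound. We also bound the number of positive LEs only through $D_{\rm KY}$, and not by the instability index as observed in [10]. It would be interesting to know whether spontaneous chaos becomes burst-like enough, at large $\sigma$, to be more unstable than the equilibria.

---

# Supplemental Material

## I. The model and preliminaries

Write $W=w/\sqrt N=\sigma Z-\sqrt N\,ee^\top$, where the $Z_{ij}$ are independent $\mathcal N(0,1/N)$ and $e=(1,\dots,1)/\sqrt N$. The Jacobian is $-I+WD$, with $D=\operatorname{diag}(d_i)$ and gains $d_i=\phi'(x_i)$. We prove the upper bounds for arbitrary measurable gains in the allowed range.

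Conversely, every periodic, piecewise constant pattern of gains in $\{0,1\}$ occurs on some orbit. Choose a smooth periodic $x(t)$ with the required signs between switching times, and set $h=\dot x+x-W\phi(x)$. The long-time LEs of this orbit are the real parts of its Floquet exponents.

We denote the operator and Hilbert–Schmidt norms by $\|\cdot\|$ and $\|\cdot\|_2$. Constants $C,c>0$ may change from line to line, but never depend on $N$ or on the gains. We use three standard facts.

* **(F1)** $\mathbb P(\|Z\|>2+a)\le e^{-Na^2/2}$ for $a>0$.
* **(F2)** An $L$-Lipschitz function $G$ of a standard Gaussian vector satisfies $\mathbb Ee^{a(G-\mathbb EG)}\le e^{a^2L^2/2}$ for all real $a$.
* **(F3)** Let $A$ be real with $\|A\|\le M$, let $\Pi$ be a rank-one orthogonal projection, and let $\nu>2M$. Then $A-\nu\Pi$ has one real eigenvalue within $M$ of $-\nu$, and the others have modulus at most $M$. This follows from the Bauer–Fike theorem and continuity.

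For an $N\times N$ matrix, define
$$\Phi(A)=\sum_k\log_+s_k(A),\qquad F(A)=\tfrac12\log\det(I+A^\top A)\ \ge\ \Phi(A).$$
Then $Nt\,\mathcal S_\theta=\Phi(e^{-\theta t}Y(t))$. Since $\Phi(A)=\max_{k\ge0}\log\|\wedge^kA\|$, we have $\Phi(AB)\le\Phi(A)+\Phi(B)$. By Mirsky's inequality for singular values,
$$|F(A)-F(B)|\le\sqrt N\,\|A-B\|_2\le N\|A-B\|.\tag{S1}$$

## II. The Jacobian spectrum at every point

Here we prove Eq. (2). We use a theorem of Ben Arous and Zeitouni [15]. Consider a real $n\times n$ matrix with independent $\mathcal N(0,1/n)$ entries. For large $n$, its empirical eigenvalue law lies outside a given weak neighborhood of the uniform law on the unit disc with probability at most $e^{-cn^2}$. Such estimates were applied to equilibria in [16]. The additional difficulty here is the large mean of the weights.

Work on the event $\|Z\|\le3$, and fix a small $\epsilon>0$. If the active set $S$ has $n$ elements, the non-trivial Jacobian eigenvalues are those of $-I+W_{SS}$. The eigenvalues of $W_{SS}$ have real part at most $3\sigma$. Hence, for $n<\epsilon N$, both terms in Eq. (2) are at most $3\sigma\epsilon$.

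For $n\ge\epsilon N$, a fixed rotation turns $W_{SS}/R$ into
$$X=Z_n-\nu e_1e_1^\top=\begin{pmatrix}p&a^\top\\ b&Z'\end{pmatrix},\qquad\nu=\sqrt n/\sigma .$$
Here $Z_n$ has independent $\mathcal N(0,1/n)$ entries, and $\|Z_n\|\le M=3/\sqrt\epsilon$.

Let $\lambda$ be the outlier given by (F3). Its eigenvector is $(1,u)$, where $u=(\lambda-Z')^{-1}b$ and $|u|\le2M/\nu$ for large $N$. The other eigenvalues are those of $X'=Z'-ua^\top$, and $\|X'\|\le2M$.

Use $(a,\lambda,u,X')$ as variables, through
$$Z'=X'+ua^\top,\qquad p=\lambda-a^\top u,\qquad b=(\lambda-Z')u .$$
We have the following bounds.

* The Jacobian determinant of this substitution is $|\det(\lambda-X')|\le(2\nu)^{n-1}$.
* The variables $(a,\lambda,u)$ range over a volume at most $C^n(n\nu)^{-(n-1)}$.
* The density of $(p,a,b)$ is at most $n^n$.
* Since $\|Z'\|_2^2\ge\|X'\|_2^2-C$, the Gaussian density at $Z'$ is at most $e^{Cn}$ times its value at $X'$.

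Multiplying them gives $\mathbb P(\|Z_n\|\le M,\ X'\in B)\le e^{Cn}\,\mathbb P(Z'\in B)$ for every Borel set $B$.

By [15], the spectrum of $X'$ therefore deviates from the disc law with probability at most $e^{-cN^2}$. This survives a union bound over the $2^N$ sets $S$. The eigenvalues of $X'$ have modulus at most $M$, so the test function in $\mathcal J_\theta$ may be truncated to a bounded one. The outlier contributes nothing. This proves Eq. (2).

## III. Reduction to a single-neuron problem

Fix $s,T,b>0$, and let $0\le\nu\le b\sqrt N$. In this section, $Y$ is the propagator of
$$\dot y=\big[-s+(Z-\nu ee^\top)D(t)\big]y.\tag{S2}$$
We call a factorization $d_i=\gamma_ic_i$ into non-negative measurable functions *admissible* if, at all times,
$$d_i\le b,\qquad c_i\le b,\qquad N^{-1}\textstyle\sum_i\gamma_i^2\le1 .$$
Let $K_s=(s^2-\partial_t^2)^{-1}$ on $L^2(\mathbb R)$. Its kernel is $e^{-s|t-t'|}/2s$.

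**Proposition.** *With probability tending to one, every admissible factorization supported on $[0,T]$ satisfies*
$$F(Y(T))\le\sum_i\operatorname{Tr}\psi(c_iK_sc_i)+N.\tag{S3}$$

### A. Removing the mean

Assume $\|Z\|\le3$ and $\nu>0$. In this step we drop the scalar factor $e^{-st}$. Write $y=v+\alpha e$, where
$$\dot v=ZDy,\qquad\dot\alpha=-\nu e^\top Dy,\qquad\alpha(0)=0 .$$
Put $p=\alpha De$. Since $e^\top De\ge|De|^2/b$,
$$\frac12\frac d{dt}\Big(|v|^2+\frac{\alpha^2}\nu\Big)\le3b|v|^2+4|v||p|-\frac{|p|^2}b\le11b|v|^2-\frac{|p|^2}{2b}.$$
Hence $\alpha(T)^2\le C\sqrt N|y(0)|^2$ and $\int_0^T|p|^2dt\le C|y(0)|^2$.

Let $U$ be the propagator for $\nu=0$. Then
$$y(T)=U(T,0)y(0)+\int_0^TU(T,t)Zp(t)\,dt+\alpha(T)e .$$
The middle term is a composition of two linear maps. The first, $y(0)\mapsto\alpha|De|\in L^2[0,T]$, has bounded norm. The second integrates against the bounded vector $U(T,t)ZDe/|De|$, taken to be zero when $De=0$, so it has bounded Hilbert–Schmidt norm. The last term has rank one.

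Thus $\|Y-U\|_2\le CN^{1/4}$. By Eq. (S1), setting $\nu=0$ changes $F$ by $O(N^{3/4})$.

### B. Discretization

Divide $[0,T]$ into $n$ intervals of length $\delta$, indexed by $k=0,\dots,n-1$. Put $r=e^{-s\delta}$ and $v=\delta/(1-r^2)$.

On interval $k$, let $\hat d_i(k)$ be the mean of $d_i$, and let $\hat c_i(k)$ be the root mean square of $c_i$. By Cauchy–Schwarz, $\hat d_i=\hat\gamma_i\hat c_i$ with $N^{-1}\sum_i\hat\gamma_i(k)^2\le1$. Define
$$\hat Y=(r+\delta Z\hat D_{n-1})\cdots(r+\delta Z\hat D_0),\qquad (S_i)_{kl}=\delta v\,r^{|k-l|}\,\hat c_i(k)\hat c_i(l).$$

On $\|Z\|\le3$, each factor of $\hat Y$ is within $C\delta^2$ of the exact propagator, so $\|Y(T)-\hat Y\|\le C\delta$. Changing every $\hat d_i(k)$ by at most $\delta$ also changes $\hat Y$ by at most $C\delta$.

The step kernel $vr^{|k-l|}$ is within $C\delta$ of the kernel of $K_s$ on $[0,T]^2$. When it replaces $K_s$ in $c_iK_sc_i$, the non-zero eigenvalues become those of $S_i$. We have $|\psi(a)-\psi(a')|\le(a+a')|a-a'|$, so the Hoffman–Wielandt inequality gives
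$$|\operatorname{Tr}\psi(S_i)-\operatorname{Tr}\psi(c_iK_sc_i)|\le C\delta .$$

These constants do not depend on $\delta$. We fix $\delta$ so that the three errors together contribute at most $N/8$ to Eq. (S3). From now on, constants may depend on $\delta$.

### C. Average over the weights

Fix a deterministic admissible factorization. We show that
$$-\log\mathbb E\,e^{-F(\hat Y)}\le\mathcal B:=\sum_i\operatorname{Tr}\psi(S_i)+\frac N2+CN^{3/4}.\tag{S4}$$

Parametrize the path of neuron $i$ by $y_i(0)$ and $\eta_i\in\mathbb R^n$, through
$$y_i(k+1)=ry_i(k)+\sqrt\delta\,\eta_i(k).$$
Define $u_i(k)=\sqrt\delta\,\hat c_i(k)y_i(k)$ and $p_i(k)=\hat\gamma_i(k)u_i(k)$ for $k<n$, and let $A=N^{-1}\sum_ip_ip_i^\top$. We use three laws on the paths.

*The reference law $P_0$.* All parameters are independent, with $y_i(0)\sim\mathcal N(0,v)$ and $\eta_i\sim\mathcal N(0,I)$. Each $y_i(k)$ then has variance $v$, and $u_i$ has covariance $S_i$.

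*The trial law $Q$.* Multiply $P_0$ by $\prod_i\exp[-\frac12u_i^\top(1-S_i^{-1})_+u_i]$ and normalize. The matrix in the exponent is taken to vanish on the kernel of $S_i$. The neurons remain independent centered Gaussians, and their covariances do not increase. The covariance of $u_i$ becomes $\min(S_i,1)$.

Reducing a Gaussian variance from $\kappa>1$ to $1$ costs relative entropy $\psi(\kappa)$. Therefore
$$\mathbb E_Q\log\frac{dQ}{dP_0}=\sum_i\operatorname{Tr}\psi(S_i),\qquad A_0:=\mathbb E_QA\le\frac1N\sum_i\operatorname{diag}(\hat\gamma_i^2)\le I .$$

*The network law $P$.* Let $\epsilon=N^{-1/4}$ and $\Xi=(1+\epsilon)I-A_0\ge\epsilon I$. Draw $Z$, $y_i(0)\sim\mathcal N(0,v)$ and $\xi_i\sim\mathcal N(0,\Xi)$ independently, and generate the paths by
$$\eta_i=\textstyle\sum_jZ_{ij}p_j+\xi_i .$$
Then $y(n)=\hat Yy(0)+z$, where $z$ depends only on $Z$ and $\xi$. The Gaussian integral over $y(0)$ is largest at $z=0$, which gives
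$$\mathbb E_P\,e^{-|y(n)|^2/2v}\le\mathbb E\,e^{-F(\hat Y)}.\tag{S5}$$

Given $Z$, the map $(y(0),\xi)\mapsto(y(0),\eta)$ is triangular in time, with determinant one. Write $\varphi_B$ for the centered Gaussian density with covariance $B$. The conditional density of the paths is $\prod_i\varphi_v(y_i(0))\,\varphi_\Xi(\eta_i-\sum_jZ_{ij}p_j)$. Averaging over $Z$ at fixed paths, we find
$$\frac{dP}{dP_0}=\prod_i\frac{\varphi_B(\eta_i)}{\varphi_I(\eta_i)},\qquad B=\Xi+A .$$

Jensen's inequality under $Q$ now gives
$$-\log\mathbb E_P\,e^{-|y(n)|^2/2v}\le\sum_i\operatorname{Tr}\psi(S_i)+\frac N2+\frac12\,\mathbb E_Q\Big[N\log\det B+\sum_i\eta_i^\top(B^{-1}-I)\eta_i\Big].$$
By concavity, $\mathbb E_Q\log\det B\le n\epsilon$. From $B\ge\epsilon I$ and $B\ge(1-\|A-A_0\|)I$, we get $B^{-1}-I\le\epsilon^{-1}\|A-A_0\|\,I$. Independence and the covariance bounds give
$$\mathbb E_Q\|A-A_0\|^2\le C/N,\qquad\mathbb E_Q\big(\textstyle\sum_i|\eta_i|^2\big)^2\le CN^2 .$$
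By Cauchy–Schwarz, the last term is at most $C(N\epsilon+\sqrt N/\epsilon)=O(N^{3/4})$. Together with Eq. (S5), this proves Eq. (S4).

### D. From one pattern to all patterns

Uniformly in the factorization, $\mathcal B\le CN$. By (F1), we can fix $M\ge3$ with $\mathbb P(\|Z\|>M)\le\frac12e^{-\mathcal B}$.

On $\{\|Z\|\le M\}$, the map $Z\mapsto\hat Y$ is $C$-Lipschitz in Hilbert–Schmidt norm. By Eq. (S1), $F(\hat Y)$ is there an $L$-Lipschitz function of the standard Gaussian array $\sqrt NZ$, with $L$ independent of $N$. Let $G$ be an $L$-Lipschitz extension to all arrays.

Since $F\ge0$, Eq. (S4) gives $\mathbb Ee^{-G}\ge\frac12e^{-\mathcal B}$. By (F2), $\mathbb EG\le\mathcal B+\log2+L^2/2$. Applying (F2) again,
$$\mathbb P\big(\|Z\|\le3,\ F(\hat Y)>\mathcal B+N/8\big)\le e^{-cN^2}.\tag{S6}$$

Partition $[0,b]^{nN}$ into $e^{O(N)}$ cubes of side at most $\delta$. For each cube, consider the admissible factorizations whose array $\hat d$ lies in it. If there are any, choose one for which $\sum_i\operatorname{Tr}\psi(S_i)$ is within $1$ of the infimum. These choices are deterministic.

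By Eq. (S6) and a union bound, with probability tending to one, all chosen factorizations satisfy $F(\hat Y)\le\mathcal B+N/8$. Any other factorization is compared with the one chosen in its cube, using Secs. III A and III B. The total additive term is at most $\frac34N+o(N)$, which proves the Proposition. ∎

### E. Long times

Consider an admissible factorization on $[0,\tau]$. Extend it with $\gamma_i=0$ up to the next multiple of $T$, and cut time into windows of length $T$. The extension multiplies $Y$ by a scalar no smaller than $e^{-sT}$. The Proposition applies to all windows on the same event. By subadditivity of $\Phi$,
$$\Phi(Y(\tau))\le\sum_{\text{windows}}\sum_i\operatorname{Tr}\psi(c_iK_sc_i)+N\Big(\frac\tau T+1+sT\Big),\tag{S7}$$
where $c_i$ is restricted to the window in each trace.

## IV. Upper bounds on the Lyapunov spectrum

### A. A trace inequality

We first note that
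$$\int\psi\Big(\frac{R^2}{1+\omega^2}\Big)\frac{d\omega}{2\pi}=H(R).\tag{S8}$$
Both sides vanish for $R\le1$, and both have derivative $\frac2{3\pi}(1-R^{-2})^{3/2}$ for $R>1$.

For $\kappa>1$, we have $\psi''(\kappa)=(2-\kappa)/2\kappa^3$. Hence $0\le\tilde\psi-\psi\le(\kappa-2)_+^3/96$. At $\kappa=R^2/(1+\omega^2)$, we have $(\kappa-2)_+\le(R^2-2-2\omega^2)_+$. Integrating over $\omega$ gives Eq. (4).

The following is Berezin's inequality [14] with a remainder.

**Lemma 1.** *Let $K=R^2(1-\partial_t^2)^{-1}$, and let $E\subset\mathbb R$ be bounded and measurable. Then*
$$\operatorname{Tr}\psi(1_EK1_E)\le|E|\,\tilde H(R)-\int g_R(\tau)^2\,\big|\{u\in E:u+\tau\notin E\}\big|\,d\tau .$$

*Proof.* The function $\tilde\psi$ is convex, and its derivative is $\frac12$-Lipschitz. Therefore
$$\tilde\psi(a)-\tilde\psi(a')-\tilde\psi'(a')(a-a')\ge\big(\tilde\psi'(a)-\tilde\psi'(a')\big)^2 .$$
Let $(v_j)$ be an orthonormal eigenbasis of $1_EK1_E$ in $L^2(E)$, with eigenvalues $\kappa_j=\langle v_j,Kv_j\rangle$. Set $a'=\kappa_j$, and integrate over $a$ against the spectral measure of $K$ in the state $v_j$. This gives
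$$\langle v_j,\tilde\psi(K)v_j\rangle-\tilde\psi(\kappa_j)\ge\big\|\big(\tilde\psi'(K)-\tilde\psi'(\kappa_j)\big)v_j\big\|^2\ge\big\|1_{E^c}\tilde\psi'(K)v_j\big\|^2 .$$
Sum over $j$. The first terms add up to $|E|\tilde H(R)$. The last add up to $\|1_{E^c}\tilde\psi'(K)1_E\|_2^2$, and $\tilde\psi'(K)$ is convolution with $g_R$. Finally, use $\psi\le\tilde\psi$. ∎

By dilation, Lemma 1 also gives $\operatorname{Tr}\psi(1_EK_s1_E)\le|E|\,s\tilde H(1/s)$.

### B. Proof of Theorem 1

Fix a small $\epsilon<\min(\sigma,1+\theta)$, and let $\rho=\max(R,\epsilon)$. Change time by $d\tau=\rho\,dt$, so that the total duration is $\tau=t\overline\rho$. Then $e^{-\theta t}Y(t)$ equals the propagator of Eq. (S2) at time $\tau$, with
$$s=\frac{1+\theta}{\overline\rho},\qquad\nu=\frac{\sqrt N}\sigma,\qquad\text{and gains }\ \frac{\sigma d_i}\rho .$$
Since $d_i\in\{0,1\}$, the factorization $c_i=d_i$, $\gamma_i=\sigma d_i/\rho$ is admissible for a suitable fixed $b$. In the new time, the total active time of all neurons is $Nt\,\overline{f\rho}$.

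The value of $s$ depends on the orbit, but it lies in a fixed compact subset of $(0,\infty)$. Round it down to a finite grid. This can only increase $\Phi$, and for a fine grid it changes $s\tilde H(1/s)$ arbitrarily little.

Apply Eq. (S7) and Lemma 1, choosing first $T$ and then $t_0$ large. We obtain
$$\mathcal S_\theta\le\overline{f\rho}\;s\tilde H(1/s)+\epsilon .$$
By hypothesis, $1/s\le\sqrt2+\epsilon/(1+\theta)$. By Eq. (4), replacing $\tilde H$ with $H$ costs $O(\epsilon)$. Also, $sH(1/s)=H_\theta(\overline\rho)/\overline\rho$.

We may assume $\overline f>0$. Let $\rho_f=\overline{f\rho}/\overline f$. As $\rho$ is a non-decreasing function of $f$, we have $\rho_f\ge\overline\rho$. The function $H_\theta$ is convex and vanishes at $0$, so $H_\theta(\rho)/\rho$ is non-decreasing. Using this and Jensen's inequality,
$$\overline{f\rho}\;\frac{H_\theta(\overline\rho)}{\overline\rho}\le\overline f\,H_\theta(\rho_f)\le\overline{fH_\theta(\rho)}=\overline{fH_\theta(R)} .$$
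The last equality holds because $H_\theta=0$ on $[0,\epsilon]$. Equation (2) now gives Eq. (3). ∎

For the statement on $D_{\rm KY}$, let $R_0>1$ and write $1+\theta=sR_0$. The minimum of $H_\theta(R_0)/|\theta|$ occurs when the unit semicircle law, conditioned on $v>s$, has mean $1/R_0$. This $s$ is at least $1/\sqrt2$ exactly when $R_0\le3(\pi-2)/(2\sqrt2)\simeq1.211$. Theorem 1 then applies at the minimizing $\theta$.

### C. Proof of Theorem 2

Use the same change of time with $\theta=0$ and constant $\rho=R_0$. The gains are $d_i/\sqrt{f_0}$, and we factor them as
$$c_i=d_i\sqrt{\max(1,f/f_0)},\qquad\gamma_i=d_i/\sqrt{\max(f,f_0)} .$$
In the original time, $K_s$ becomes $K=R_0^2(1-\partial_t^2)^{-1}$, whose kernel equals $R_0^2/2$ on the diagonal.

The non-zero eigenvalues of $c_iKc_i$ are those of $K^{1/2}c_i^2K^{1/2}\ge K^{1/2}d_i^2K^{1/2}$. Since $0\le\psi'\le1/8$, in each window
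$$\operatorname{Tr}\psi(c_iKc_i)\le\operatorname{Tr}\psi(d_iKd_i)+\frac{R_0^2}{16}\int(c_i^2-d_i^2)\,du .$$
Sum over neurons and windows, and divide by $Nt$. The second term contributes at most $\frac{\sigma^2}{16}\overline{(f-f_0)_+}$.

Apply Lemma 1 to the first term. If neuron $i$ is active at $u$ and silent at $u+\tau$, then $u$ is counted in the remainder for its window. The remainders therefore add up to at least $Nt\int g_{R_0}^2\Delta\,d\tau$. Equation (S7) gives Eq. (5). ∎

If $f\le f_0$ at all times, then $c_i=d_i$. In place of Lemma 1, we may use $\psi(\kappa)\le2c_*\kappa$ and $\operatorname{Tr}(1_EK1_E)=R_0^2|E|/2$. This gives
$$\mathcal S_0\le c_*(\sigma f_0)^2+\varepsilon .\tag{S9}$$

### D. Proof of Theorem 4

Proceed as in Sec. IV B, but with $c_i=1$ and $\gamma_i=\sigma d_i/\rho$. The eigenvalues of $K_s$ restricted to $[0,T]$ are $1/(s^2+\omega_j^2)$, where
$$\omega_jT=(j-1)\pi+2\arctan(s/\omega_j),\qquad j\ge1 .$$
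Since $\omega_j\ge(j-1)\pi/T$, Eq. (S8) bounds each trace by $\psi(s^{-2})+TsH(1/s)$. Equation (S7) then gives $\mathcal S_\theta\le H_\theta(\overline\rho)+\epsilon$, and $\overline\rho\le\overline R+\epsilon$.

For weights with mean zero, the same proof applies with $\nu=0$. In that case $N^{-1}\sum_k\Lambda_k=-1+o(1)$, by Liouville's formula and $\sum_i|Z_{ii}|=o(N)$. The time-reversed gains with couplings $-W$ have exponents $-2-\Lambda_k$. Mark their functional with a prime. For $\theta<-1$,
$$\mathcal S_\theta=-1-\theta+\mathcal S'_{-2-\theta}+o(1),\qquad H_\theta=-1-\theta+H_{-2-\theta}.$$
The bound follows from the case already proved. The value $\theta=-1$ is covered because both sides are $1$-Lipschitz in $\theta$. ∎

## V. Orbits that are more unstable than equilibria

We now prove Theorem 3. In this section, $f$ and $R$ stand for $f_0$ and $R_0$.

The upper bound in (a) follows from Theorem 2. An equilibrium with $\lfloor fN\rfloor$ active neurons attains it, by Eq. (2). The upper bound in (c) is Eq. (S9). Two constructions remain.

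### A. Fast switching

Fix $p\in(f,1)$, and take a pool $S$ of $n=\lfloor fN/p\rfloor$ neurons. Activate in turn the $n$ cyclic shifts of a group of $k=\lfloor fN\rfloor$ of them, each for a time $\ell/n$.

At fixed $N$, the propagator over one period, restricted to $S$, is $I+\ell(-I+\frac knW_{SS})+O(\ell^2)$. As $\ell\to0$, its Floquet exponents converge to the eigenvalues of $-I+\frac knW_{SS}$. Equation (2), applied to $S$ with $1+\theta=1/p$, gives
$$\mathcal S_{\max}\ge\frac fp\,H(R\sqrt p)-o(1).$$

The main term exceeds $fH(R)$ for $p$ slightly below $1$, provided that $2H(R)>RH'(R)$. With $R=1/\cos\vartheta$, direct integration gives
$$2H-RH'=\frac2{3\pi}\big(\tan\vartheta+\sin2\vartheta-3\vartheta\big).$$
The $\vartheta$-derivative of the bracket is $(R^2-1)(R^2-4)/R^2$, which is positive for $R>2$. At $R=3.41$, the bracket is $3.8208-3.8195>0$, to the digits shown. This proves (b). ∎

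### B. A lower bound on determinants

**Lemma 2.** *Fix $m\ge2$ and $0<\epsilon<1$. Let $M$ have $m\times m$ blocks of size $n$, with independent Gaussian entries of variance $S_{jk}/n\ge0$ in block $(j,k)$. Suppose that:*

* *all row and column sums of $S$ equal $\kappa$, which has a limit in $(1,\infty)$ as $n\to\infty$;*
* *$\mathbb EM=\operatorname{diag}(C_j)+L$, where $s_{\min}(C_j)\ge1-\epsilon$ and each block row of $L$ has rank at most $2$;*
* *$\|\mathbb EM\|\le e^{Cn}$.*

*Then, with probability tending to one uniformly in the mean,*
$$\frac1{mn}\log|\det M|\ge\psi(\kappa)+\log(1-\epsilon)-o(1).$$

*Proof.* Let $\delta=n^{-2}$, and define
$$\mathcal I=\int e^{-|Mx|^2/2}\,|x|^{-\delta}\,\frac{dx}{(2\pi)^{mn/2}} .$$
If $M$ is singular, then $\mathcal I=\infty$. Otherwise, a change of variables and Jensen's inequality give
$$\mathcal I\ge|\det M|^{-1}s_{\min}(M)^\delta(mn)^{-\delta/2}.$$
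We have $s_{\min}(M)\ge|\det M|/\|M\|^{mn-1}$, and $\|M\|\le2e^{Cn}$ with probability tending to one. On that event, $\mathcal I\ge c|\det M|^{\delta-1}$. By Markov's inequality, it suffices to bound $\mathbb E\mathcal I$.

Fix $x=(x_1,\dots,x_m)$, and put $q_j=|x_j|^2/n$ and $a_j=\sum_kS_{jk}q_k$. The blocks of $Mx$ are independent Gaussians with covariance $a_jI$ and some mean $z_j$. This mean differs from $C_jx_j$ by a vector in a fixed plane. Therefore
$$|z_j|^2\ge(1-\epsilon)^2\,n\,\omega_jq_j,$$
where $\omega_j$ is the squared sine of the angle between $x_j$ and the preimage of that plane under $C_j$.

Let $\beta=1/\kappa$. Using $e^{-y}\le(\beta/ey)^\beta$ for $y>0$,
$$\mathbb Ee^{-|Mx|^2/2}=\prod_j\frac{e^{-|z_j|^2/2(1+a_j)}}{(1+a_j)^{n/2}}\le\prod_j\bigg[(1+a_j)^{\beta-1}\Big(\frac\beta{e(1-\epsilon)^2\omega_jq_j}\Big)^\beta\bigg]^{n/2}.$$
As $S/\kappa$ is doubly stochastic, concavity of the logarithm gives $\prod_j(1+a_j)\ge\prod_j(1+\kappa q_j)$. Also, $|x|^{-\delta}\le\prod_jq_j^{-\delta/2m}$.

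The resulting bound on $\mathbb E\mathcal I$ factorizes over the blocks. In polar coordinates, each factor is
$$\frac{(n/2)^{n/2}}{\Gamma(n/2)}\Big(\frac\beta{e(1-\epsilon)^2}\Big)^{\beta n/2}\big\langle\omega^{-\beta n/2}\big\rangle\int_0^\infty\Big(\frac q{1+\kappa q}\Big)^{(1-\beta)n/2}\frac{dq}{q^{1+\delta/2m}} .$$
The first ratio is at most $\sqrt n\,e^{n/2}$. For a uniform direction, $\omega$ has density $(n/2-1)\omega^{n/2-2}$ on $[0,1]$, so the angular average is bounded. The integral is at most $C\delta^{-1}\kappa^{-(1-\beta)n/2}$.

Each factor is therefore at most $Cn^3\exp\{-n[\psi(\kappa)+\beta\log(1-\epsilon)]\}$. Since $\beta<1$, the lemma follows. ∎

### C. Sequential bursts

Take $m=\lfloor1/f\rfloor$ disjoint groups of $n=\lfloor fN\rfloor$ neurons. Activate them cyclically, each for a time $\ell=2\kappa_*/R^2$. The remaining neurons are silent and contribute exponents $-1$, so we restrict $W$ to the groups.

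Let $P_j$ project on group $j$. The propagator over one period is $e^{-m\ell}U$, where
$$U=e^{\ell WP_m}\cdots e^{\ell WP_1}.$$
Fix a small $\epsilon>0$, and put $r=e^{-(1+\epsilon)\ell}$ and $\eta=e^{3R\ell}-1$. As $R\to\infty$ and $\sigma f\to0$, we have $R\ell\to0$ and $m\ell\to\infty$. We may thus assume $\eta+r^m\le\epsilon$.

If $\mu_k$ are the eigenvalues of $e^{-m\ell}U$, then
$$|\det(I-r^mU)|\le(1+e^{-\epsilon m\ell})^{mn}\prod_k\max(1,|\mu_k|),\qquad\mathcal S_{\max}\ge\frac1{Nm\ell}\sum_k\log_+|\mu_k|.\tag{S10}$$

*Linearizing the determinant.* Let $V_j=\int_0^\ell e^{uW_{jj}}du$ and $V=\operatorname{diag}(V_j)$. Let $W_<$ and $W_>$ be the strictly lower and upper block parts of $W$.

For a solution of $\dot y=WDy$, let $\xi_j$ be the $j$-th block of $y$ at the start of burst $j$. Then $y(0)=(I-W_<V)\xi$ and $Uy(0)=y(0)+WV\xi$. Hence
$$(I-r^mU)(I-W_<V)=I-r^m\operatorname{diag}(e^{\ell W_{jj}})-W_<V-r^mW_>V .$$
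The matrix $I-W_<V$ has determinant one. Conjugating by $\operatorname{diag}(r^j)$ gives, whenever the $V_j$ are invertible,
$$\det(I-r^mU)=\det M\,\prod_j\det(V_j/\ell),\tag{S11}$$
where
$$M_{jj}=(I-r^me^{\ell W_{jj}})\,\ell V_j^{-1},\qquad M_{jk}=-\ell\,r^{(j-k)\bmod m}\,W_{jk}\quad(j\ne k).$$

*The diagonal blocks.* Write $W_{jj}=\sigma Z_{jj}-\nu\Pi$, where $\nu=n/\sqrt N$ and $\Pi$ projects on the constant vector. Condition on these blocks. With probability tending to one, $\|\sigma Z_{jj}\|\le3R$ for all $j$.

The eigenvalues of $V_j/\ell$ are $(e^{\ell z}-1)/\ell z$, with $z$ an eigenvalue of $W_{jj}$. By (F3), $n-1$ of them are within $\eta$ of $1$, and the last is at least $c/\sqrt N$. Thus
$$|\det(V_j/\ell)|\ge c(1-\epsilon)^n/\sqrt N.\tag{S12}$$

The Dyson series gives $\|e^{uW_{jj}}-e^{-u\nu\Pi}\|\le\eta$ for $0\le u\le\ell$. In particular, $\|V_j/\ell\|\le2$, and Eq. (S12) implies $\|\ell V_j^{-1}\|\le e^{Cn}$.

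The same estimate shows that $V_j/\ell$ differs by a multiple of $\Pi$ from a matrix $G_j$ with $\|G_j-I\|\le\eta$. Therefore $M_{jj}$ differs by rank at most one from
$$C_j=(I-r^me^{\ell W_{jj}})G_j^{-1},\qquad s_{\min}(C_j)\ge1-\eta-r^m\ge1-\epsilon .$$

*Conclusion.* The off-diagonal blocks of $M$ are Gaussian and independent of the diagonal ones. Their means add only the constant vector to the range of each block row of $L$. Lemma 2 therefore applies, with
$$\kappa=\ell^2\sigma^2\frac nN\sum_{k=1}^{m-1}r^{2k}.$$
Combining it with Eqs. (S10)–(S12), we obtain, with probability tending to one,
$$\mathcal S_{\max}\ge\frac{(\sigma f)^2}{2\kappa_*}\Big[\psi(\kappa)+2\log(1-\epsilon)-e^{-\epsilon m\ell}\Big]-o(1).$$

Let $N\to\infty$, and then $R\to\infty$ with $\sigma f\to0$. We have $\kappa\to\kappa_*/(1+\epsilon)$ and $e^{-\epsilon m\ell}\to0$. Since $\epsilon$ is arbitrary and $\psi(\kappa_*)/2\kappa_*=c_*$, this proves the lower bound in (c). ∎
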